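# Successor Weighting Makes Extreme State Aggregation Linear in the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme state aggregation replaces an arbitrary history-based Reinforcement Learning (RL) task by a finite surrogate Markov Decision Process (MDP) whose optimal policies are near-optimal in the task. Hutter asked in 2014 whether the number of abstract states can be linear in the number of actions $A$. For effective horizon $H$ and loss $\varepsilon$, the best bound that leaves the action set unchanged is $O(A2^AH^3/\varepsilon)$. We show that the answer depends on whether the abstraction may use the visitation frequencies that define the surrogate. If it may not, exponentially many states are necessary. If it may, a randomized abstraction with $A\lceil 2H^2/\varepsilon\rceil$ states makes every surrogate-optimal policy $\varepsilon$-optimal at every history, however rarely that history is visited. A matching lower bound shows that $\Theta(AH^2/\varepsilon)$ is the exact order. Finally, we show that Hutter's original deterministic abstraction is near-optimal from the start distribution when the surrogate is weighted by the successor representation of its own optimal policy.

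## 1 Introduction

A clinic cannot keep a separate protocol for every medical history. It sorts patients into a few categories and gives each category the treatment with the best average score. Suppose that one treatment is best for everyone in a category, and that a second is equally good for most of them but dangerous for a rare few. A tiny error in the scores can then tip the average towards the second treatment. The clinic could prevent this by creating one category for each set of acceptable treatments, but there are exponentially many such sets.

The same difficulty limits *extreme state aggregation* (Hutter, 2014, 2016). In this framework an agent maps histories to finitely many abstract states, averages rewards and transitions within each state, and solves the resulting surrogate MDP. Hutter showed that the number of states can be bounded independently of the environment. His bound is exponential in the number of actions.

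He also proposed a smaller abstraction, which records only an optimal action and a rounded optimal value. He asked whether it preserves near-optimal behaviour (Hutter, 2014, Open Problem 10), which would make the bound linear. A counterexample by Leike showed that this abstraction can fail (Hutter, 2016, Theorem 10). Majeed and Hutter (2021b) repaired it by also recording the set of near-optimal actions, at the price of a factor $2^{A-1}$. Whether any abstraction can avoid exponential growth remained open (see also Majeed, 2021, Chapter 11).

We approach this question with an idea of Mustakim and Lehnert (2026), who study generalization across task scales. They fit a model reduction to the Successor Representation (SR) of a policy and observe that it can then be much smaller than one that must be accurate everywhere. We fit an extreme aggregation to an SR in the same spirit. This removes the exponential factor and one factor of the horizon, and the guarantee still holds at every history. Table 1 summarizes the results.

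| Weighting of the surrogate | Abstraction | Guarantee | Number of states | Source |
|---|---|---|---|---|
| arbitrary | deterministic | every history | $\le(2H^3/\varepsilon)^A$ | Hutter (2016) |
| arbitrary | deterministic | every history | $\le 4A2^{A-1}H^3/\varepsilon$ | Majeed and Hutter (2021b) |
| arbitrary | deterministic | every history | $\ge 2^{A-1}-1$ | Theorem 1 |
| arbitrary | randomized | every history | $\ge 2^{\Omega(A)}$ | Theorem 1 |
| any given positive SR | randomized | every history | $\Theta(AH^2/\varepsilon)$ | Theorems 2 and 3 |
| the policy's own SR | deterministic | start distribution | $\le A\lceil H^2/\varepsilon\rceil$ | Theorem 4 |

*Table 1: Abstract state space sizes for loss $\varepsilon$, with rewards in $[0,1]$ and $H=1/(1-\gamma)$. The first two bounds are converted from the normalized form in Majeed and Hutter (2021b).*

Section 2 defines surrogates. Section 3.1 recalls a telescoping identity, and Section 3.2 gives the exponential lower bound. Section 3.3 presents the main result, Section 3.4 shows that it is tight, and Section 3.5 returns to Hutter's abstraction. Section 4 discusses earlier work and limitations. All proofs are in Appendix A.

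## 2 Background

An environment has a finite action set $\mathcal A$ of size $A\ge2$ and a countable observation set. The observation-action histories that can occur form a countable set $\mathcal H$. They are the states of an MDP with transition probabilities $p(h'|h,a)$ and expected rewards $r(h,a)\in[0,1]$. This covers partially observable tasks with arbitrary latent state spaces.

We fix a discount factor $\gamma\in(0,1)$ and write $H=1/(1-\gamma)$. A policy $\pi$ has value function $V^\pi$, and $\pi^\star$ denotes an optimal policy, with value $V^\star$. A policy is *$\varepsilon$-optimal* if $V^\star(h)-V^\pi(h)\le\varepsilon$ for all $h\in\mathcal H$. For a start distribution $d_0$ on $\mathcal H$, the return and the normalized SR (Dayan, 1993) are
$$J(\pi,d_0)=\mathbb E_{h\sim d_0}V^\pi(h),\qquad d^\pi(h)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(h_t=h\mid \pi,d_0).$$

An *abstraction* assigns to each history a distribution $\phi(\cdot|h)$ on a finite set $\mathcal S$, from which the agent draws its abstract state. We say that $h$ *uses* $s$ if $\phi(s|h)>0$, and we discard states that no history uses. The abstraction is *deterministic* if each history uses one state, written $\phi(h)$.

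**Definition 1 (Weighted surrogate).** Let $w$ be a distribution on $\mathcal H$ with $w(s):=\sum_hw(h)\phi(s|h)>0$ for every $s$. Its *dispersion* is $B(h|s)=w(h)\phi(s|h)/w(s)$. The surrogate $M(\phi,w)$ is the MDP on $\mathcal S$ with
$$\bar r(s,a)=\sum_hB(h|s)\,r(h,a),\qquad \bar p(s'|s,a)=\sum_{h,h'}B(h|s)\,p(h'|h,a)\,\phi(s'|h').$$

We call $w$ *positive* if $w(h)>0$ for all $h$. The main example is a training SR. Suppose that an agent acts uniformly at random and restarts after each step with probability $1-\gamma$, from a distribution that covers all initial observations. Its SR $w$ is positive, and its empirical abstract model converges to $M(\phi,w)$.

A stationary surrogate policy $\bar\pi$ is *optimal* if it selects only maximizers of the surrogate's optimal Q-function. Its *lift* plays $a$ at $h$ with probability $\sum_s\phi(s|h)\bar\pi(a|s)$.

**Definition 2 (Sufficiency).** An abstraction $\phi$ is *$\varepsilon$-sufficient for $w$* if every optimal policy of $M(\phi,w)$ has an $\varepsilon$-optimal lift.

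The abstractions of Hutter (2016) and of Majeed and Hutter (2021b) are sufficient for all weightings at once.

## 3 Results

### 3.1 Telescoping with the successor representation

For a bounded function $u:\mathcal H\to\mathbb R$, let
$$Q_u(h,a)=r(h,a)+\gamma\sum_{h'}p(h'|h,a)\,u(h').$$
Both of our upper bounds use the following standard identity. Versions of it underlie the bounds of Xie and Jiang (2020) and of Mustakim and Lehnert (2026).

**Lemma 1 (Telescoping).** For every policy $\pi$, start distribution $d_0$ and bounded $u$,
$$J(\pi,d_0)-\mathbb E_{h\sim d_0}u(h)=H\,\mathbb E_{h\sim d^\pi,\;a\sim\pi(\cdot|h)}\big[Q_u(h,a)-u(h)\big].$$

### 3.2 Ignoring the weighting costs exponentially many states

Our first result answers Hutter's question negatively when one abstraction must serve every weighting. We write $\operatorname{ent}$ for the binary entropy function in bits.

**Theorem 1 (Abstractions for all weightings).** For every $A\ge2$ and $\gamma\in(0,1)$ there is an environment with finitely many observations for which the following holds. Let $0<\varepsilon<1/4$, and let $\phi$ be $\varepsilon$-sufficient for every positive SR. Then
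$$|\mathcal S|\ge(2^{A-1}-1)\,2^{-\operatorname{ent}(2\varepsilon)(A-1)}.$$
If $\phi$ is deterministic, then $|\mathcal S|\ge2^{A-1}-1$.

For fixed $\gamma$ and $\varepsilon<1/4$, the bound of Majeed and Hutter (2021b) is therefore optimal up to a factor $O(A)$. The obstruction does not come from tie-breaking, because the surrogates in the proof strictly prefer the harmful actions.

In the hard environment, the first observation names a set of equally good actions. The same situation occurs with many different small costs, so a finite abstraction must confuse two cost scales. A suitable weighting then makes any chosen action look cheaper than the other good actions. The abstract state must therefore reveal almost the whole set.

### 3.3 Successor-weighted extreme aggregation

Now suppose that the weighting is given. Hutter labels a history with the action that is best under the true values. We label it with the action that is best under the *surrogate's* values. Such an action is best at each history in the abstract state, so averaging cannot overturn it. However, the surrogate's values depend on the labels and on the weighting, so labels and values must be found together.

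**Definition 3 (Self-consistent abstraction).** Given $\phi$ and $v:\mathcal S\to\mathbb R$, let
$$u(h)=\sum_s\phi(s|h)\,v(s),\qquad y(h)=\max_aQ_u(h,a).$$
The pair $(\phi,v)$ is *$\delta$-self-consistent for $w$* if every state $s$ has an action $a_s$ such that:

1. $Q_u(h,a_s)=y(h)$ whenever $h$ uses $s$;
2. $|y(h)-v(s)|\le\delta$ whenever $h$ uses $s$;
3. $v(s)=\sum_hB(h|s)\,y(h)$.

The weighting enters only through the third condition, which asks for the weighted Bellman error to vanish in each abstract state. The abstract process need not be close to Markovian.

**Lemma 2 (Performance loss).** Let $w$ be positive, and let $(\phi,v)$ be $\delta$-self-consistent for $w$. Then $v$ is the optimal value function of $M(\phi,w)$, and $\phi$ is $2\delta H$-sufficient for $w$.

**Proposition 1 (Existence).** For every environment, positive $w$ and $\delta>0$, there is a $\delta$-self-consistent pair with at most $A\lceil H/\delta\rceil$ states.

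Taking $\delta=\varepsilon/(2H)$ gives the main result.

**Theorem 2 (Successor-weighted extreme aggregation).** For every environment, positive weighting $w$ and $\varepsilon>0$, there is an abstraction that is $\varepsilon$-sufficient for $w$ and has
$$|\mathcal S|\le A\left\lceil\frac{2H^2}{\varepsilon}\right\rceil .$$

In particular, if $w$ is a positive training SR, the lifted policy loses at most $\varepsilon$ under every test start distribution. No ratio of test to training frequencies appears in the bound. The abstraction randomizes only where two actions tie under $Q_u$, or where $y(h)$ lies on the boundary between two value bins.

### 3.4 The bound is tight in actions, horizon, and accuracy

An abstraction that knows the weighting has considerable freedom. It can steer the surrogate by mislabelling the successors of unwanted actions. It can also hide a rare history in any frequently visited state that selects the right action. In the worst case, this freedom saves only a constant factor over Theorem 2.

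**Theorem 3 (Matching lower bound).** Let $A\ge2$, $H\ge8$ and $0<\varepsilon\le10^{-4}H$. There are an environment with finitely many observations and a positive SR $w$ such that every abstraction that is $\varepsilon$-sufficient for $w$ has
$$|\mathcal S|\ge10^{-5}\,\frac{AH^2}{\varepsilon}.$$

The hard environment is a ladder with about $H/4$ rungs. Each rung shows a random small reward and a random key, which is the action needed to continue. At the bottom, climbing is better than cashing out by $2\varepsilon$. Higher positions are far rarer under $w$, so the surrogate can effectively only round values down. With $N$ states, there are about $N/(AH)$ value levels for each rung and key. The rounding losses then add up to order $AH^2/N$. Once they exceed the advantage of climbing, the surrogate cashes out.

### 3.5 Hutter's abstraction succeeds under its own successor representation

Theorem 2 fixes the weighting and adapts the abstraction. One can also fix the abstraction and let the weighting follow the agent's policy. Call a deterministic abstraction *$\delta$-uniform* if the histories in each state share an optimal action and their optimal values differ by at most $\delta$. This is the hypothesis of Hutter's Open Problem 10.

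**Theorem 4 (On-policy weighting).** Let $\phi$ be $\delta$-uniform, and let $d_0$ give positive probability to every abstract state. There is a possibly randomized policy $\bar\pi$, with lift $\pi$, that is optimal in $M(\phi,d^\pi)$. Every such policy satisfies
$$J(\pi^\star,d_0)-J(\pi,d_0)\le\delta H.$$

Recording $\pi^\star(h)$ and the bin of width $\varepsilon/H$ that contains $V^\star(h)$ gives such an abstraction with at most $A\lceil H^2/\varepsilon\rceil$ states and loss at most $\varepsilon$. It is deterministic and does not depend on $d_0$.

## 4 Discussion

The closest results are those of Hutter (2014, 2016) and Majeed and Hutter (2021b), who require one abstraction to work for all dispersions. Theorems 1 and 2 show that this requirement causes the exponential growth. The two theorems allow the same randomized abstractions and demand the same guarantee. They differ only in whether the abstraction is chosen before or after the weighting.

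Majeed and Hutter (2021a, 2021b) also obtain $O(H^3\log^3\!A/\varepsilon)$ states by splitting each action into a sequence of binary decisions. That bound concerns a modified environment with a different action set and discount factor. With the original actions, Theorem 3 rules out sublinear growth in $A$.

From Mustakim and Lehnert (2026) we take the idea of fitting the abstraction to an SR, and the use of a telescoping bound under the optimal and abstract policies. Their model reductions approximate rewards and transitions on average, and their loss bound involves errors under the test SRs. We match only one Bellman backup on average, which yields a size bound that holds for every environment.

Several other ingredients are known:

- Surrogates of randomized abstractions are the soft state aggregation of Singh et al. (1995).
- Li et al. (2006) showed that *exact* agreement on an optimal action and its value preserves optimality. Abel et al. (2016) analysed approximate versions of stronger conditions.
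- The last step of Lemma 2 is a Bellman-residual bound of the kind given by Williams and Baird (1993). Bertsekas and Castañon (1989) form aggregates adaptively from Bellman residuals.
- Combining rounding with a fixed point, as in Proposition 1, is familiar from calibrated forecasting (Kakade and Foster, 2008).

Theorem 4 is closest to Van Roy (2006). He showed that weighting by a policy's own invariant distribution improves the loss bound for aggregated value iteration. His policies take a greedy step in the ground MDP, whereas ours see only the abstract state. Existence arguments for self-consistent weights appear in de Farias and Van Roy (2000) and, for approximate linear programming, in Li et al. (2026).

### 4.1 Limitations and future directions

Like earlier bounds for extreme aggregation, ours are existence results. The abstractions depend on the environment, and we give no efficient method for learning or computing them. Theorem 2 concerns the exact surrogate, whose action gaps may be very small.

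We obtain the guarantee at every history with a randomized abstraction, and the guarantee from the start distribution with a deterministic one. We have not determined whether Theorem 2 holds for deterministic abstractions, nor whether Theorem 4 needs order $H^2/\varepsilon$ states per action. Our upper bounds also use dispersions that do not depend on the action. This is the case when the data-collecting policy sees the history only through the abstract state.

## 5 Conclusion

The size of an extreme state aggregation depends on what is known about the weighting of histories. An abstraction that must serve all weightings needs exponentially many states in the number of actions. An abstraction fitted to one positive successor representation needs $\Theta(AH^2/\varepsilon)$ states in the worst case, and it still supports near-optimal behaviour from every history.

## Appendix A. Definitions, lemmas, and proofs

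We use the Kakutani–Fan–Glicksberg theorem (Fan, 1952; Glicksberg, 1952). It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point, provided that its graph is closed and its values are nonempty and convex.

Definition 1 gives the following identity for any $v:\mathcal S\to\mathbb R$ and $u(h)=\sum_s\phi(s|h)v(s)$:
$$\bar r(s,a)+\gamma\sum_{s'}\bar p(s'|s,a)\,v(s')=\sum_hB(h|s)\,Q_u(h,a).\tag{1}$$

### A.1 Proof of the upper bound

**Proof of Lemma 1.** The right-hand side equals $\mathbb E\sum_{t\ge0}\gamma^t\big(r(h_t,a_t)+\gamma u(h_{t+1})-u(h_t)\big)$. Since $u$ is bounded, its terms telescope to $-u(h_0)$. ∎

**Proof of Lemma 2.** By (1) and condition 3, the surrogate backup of $v$ at $(s,a)$ is
$$\sum_hB(h|s)\,Q_u(h,a)\le\sum_hB(h|s)\,y(h)=v(s).$$
Condition 1 gives equality for $a=a_s$. Thus $v$ solves the surrogate's Bellman optimality equation.

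If $a$ is optimal at $s$, then $\sum_hB(h|s)\big(y(h)-Q_u(h,a)\big)=0$. All terms are nonnegative, and $B(h|s)>0$ whenever $h$ uses $s$, because $w$ is positive. Hence $Q_u(h,a)=y(h)$ for every $h$ that uses $s$. The lift $\pi$ of any optimal surrogate policy therefore selects only maximizers of $Q_u(h,\cdot)$, at every history.

Averaging condition 2 over $s\sim\phi(\cdot|h)$ gives $|y(h)-u(h)|\le\delta$. By Lemma 1, for every $d_0$,
$$J(\pi^\star,d_0)-J(\pi,d_0)\le H\,\mathbb E_{d^{\pi^\star}}[y-u]-H\,\mathbb E_{d^{\pi}}[y-u]\le2\delta H.$$
Taking $d_0$ to be a point mass completes the proof. ∎

**Proof of Proposition 1.** Divide $[0,H]$ into $K=\lceil H/\delta\rceil$ closed intervals $I_1,\dots,I_K$ of equal length, and let $\mathcal S=\{1,\dots,K\}\times\mathcal A$. Let $\mathcal X$ be the set of pairs $(\phi,v)$ with $v(j,a)\in I_j$ for all $(j,a)$. In the product topology, $\mathcal X$ is a compact, convex and metrizable subset of a countable product of real lines.

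For $(\phi,v)\in\mathcal X$, define $u$ and $y$ as in Definition 3, and put
$$e(s)=\sum_hw(h)\,\phi(s|h)\,\big(y(h)-v(s)\big).$$
By dominated convergence, each of $Q_u(h,a)$, $y(h)$ and $e(s)$ is continuous on $\mathcal X$. Also $0\le y(h)\le1+\gamma H=H$.

Let $\Gamma(\phi,v)$ consist of all $(\phi',v')\in\mathcal X$ such that:

- $\phi'(\cdot|h)$ is supported on $\{(j,a):y(h)\in I_j,\ Q_u(h,a)=y(h)\}$ for each $h$;
- $v'(j,a)$ maximizes $z\mapsto z\,e(j,a)$ over $I_j$ for each $(j,a)$.

The values of $\Gamma$ are nonempty and convex. To see that its graph is closed, take a convergent sequence in the graph. If $\phi'(s|h)>0$ in the limit, then this coordinate is eventually positive, so the two closed support conditions pass to the limit. The maximization condition passes to the limit by continuity of $e$. Hence $\Gamma$ has a fixed point $(\phi,v)$.

At the fixed point, conditions 1 and 2 hold with $a_{(j,a)}=a$. Suppose that $e(s)>0$ for some $s=(j,a)$. Then $v(s)$ is the right endpoint of $I_j$. Every $h$ that uses $s$ has $y(h)\in I_j$, so $e(s)\le0$, a contradiction. The case $e(s)<0$ is symmetric. Thus $e(s)=0$, and dividing by $w(s)$ gives condition 3 for every used state. ∎

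Theorem 2 follows by taking $\delta=\varepsilon/(2H)$.

### A.2 Proof of the exponential lower bound

**Restatement of Theorem 1.** In some environment, every abstraction that is $\varepsilon$-sufficient for all positive SRs, where $\varepsilon<1/4$, has at least $(2^{A-1}-1)2^{-\operatorname{ent}(2\varepsilon)(A-1)}$ states. A deterministic one has at least $2^{A-1}-1$.

**Proof.** Let $m=A-1$ and $\mathcal A=\{0,1,\dots,m\}$. We describe the environment by its costs $1-r$.

*The environment.* Put $\theta_i=4^{-i}$ for $1\le i\le2^{m4^m}+1$. The first observation is a pair $(T,i)$ with $\emptyset\ne T\subseteq\{1,\dots,m\}$. There are three kinds of histories.

- At the *root* $(T,i)$, an action $b\in T$ costs $\theta_i$ and leads to the child $(T,i,b)$. Other actions cost $1$ and lead to the tail.
- At the *child* $(T,i,b)$, action $b$ costs $\theta_i$ and other actions cost $1$. All actions lead to the tail.
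- In the *tail*, action $0$ costs $0$ and other actions cost $1$. The tail is never left.

Call an action of cost $1$ *wrong*. At a root or child, a wrong action loses at least $1/2$ against the optimum. An $\varepsilon$-optimal policy therefore plays a wrong action there with probability at most $2\varepsilon$.

*Two confused scales.* We may assume that $|\mathcal S|\le2^m$. For each $i$, list the set of states used by each child $(T,i,b)$. There are at most $2^{m4^m}$ possible lists. Hence there are $i<j$ such that $(T,i,b)$ and $(T,j,b)$ use the same states, for all $T$ and all $b\in T$. Fix these $i$ and $j$.

*A weighting that favours one action.* Fix $b\in\{1,\dots,m\}$ and partition the histories into five classes:

1. the tail;
2. the children $(T,j,b)$ with $b\in T$;
3. the roots $(T,i)$ with $b\in T$;
4. all children $(T,i,a)$;
5. the remaining histories.

The *class of a state* is the smallest class that contains a history using it.

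Fix a positive distribution $d$ on $\mathcal H$. Let $d_0^\lambda$ be proportional to $\lambda^{k-1}d(h)$ on class $k$. Let $w_\lambda$ be the SR, started from $d_0^\lambda$, of the policy that always plays $0$. This SR is positive. Action $0$ always leads to the tail, so $w_\lambda=(1-\gamma)d_0^\lambda$ off the tail. As $\lambda\to0$, the SR $w_\lambda$ converges in $\ell_1$ to a distribution that is positive on the tail.

It follows that the dispersion of each class-$k$ state converges in $\ell_1$ to a distribution on class $k$. The surrogates $M(\phi,w_\lambda)$ thus converge to a finite MDP $M_0$. Optimal Q-values are continuous in the model, so for small $\lambda$ every action that is optimal in $M(\phi,w_\lambda)$ is optimal in $M_0$. Fix such a $\lambda$ and a deterministic optimal policy $\bar\pi$ of $M(\phi,w_\lambda)$. Its lift is $\varepsilon$-optimal.

*Solving $M_0$.* Class-1 states lead only to class-1 states. Their optimal cost is $0$, attained only by action $0$. Class-2 states have optimal cost $\theta_j\le\theta_i/4$, attained only by $b$. States of class 3 or 4 have optimal cost at least $\theta_i$.

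Consider a root $(T,i)$ with $b\in T$. Its child $(T,i,b)$ uses the same states as $(T,j,b)$, and these have class at most 2. The backed-up cost of $b$ at this root is therefore at most $\theta_i+\gamma\theta_i/4$.

For $a\in T\setminus\{b\}$, the child $(T,i,a)$ uses states of class at most 4. In states of class 1 or 2, $\bar\pi$ plays an action that is wrong for this child, so these states have probability at most $2\varepsilon<1/2$. The backed-up cost of $a$ is therefore at least $\theta_i+\gamma\theta_i/2$. Actions outside $T$ cost at least $1$.

So $b$ is strictly best at every class-3 history. By (1), it is the unique optimal action of $M_0$ in every class-3 state.

*Counting.* Let $T(s)$ be the union of all $T$ such that the root $(T,i)$ uses $s$. If $b\in T(s)$, then $s$ has class at most 3, so $\bar\pi(s)\in\{0,b\}$. Both actions are wrong at a root $(T',i)$ with $b\notin T'$. Hence
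$$\Pr_{s\sim\phi(\cdot|(T',i))}\big(b\in T(s)\big)\le2\varepsilon\qquad\text{whenever }b\notin T'.\tag{2}$$
This statement involves only $\phi$, and we have proved it for every $b$.

Sum (2) over $b$. It follows that each root $(T',i)$ uses a state $s$ with $T'\subseteq T(s)$ and $|T(s)\setminus T'|\le2\varepsilon m$. One state serves at most $\sum_{k\le2\varepsilon m}\binom mk\le2^{\operatorname{ent}(2\varepsilon)m}$ of the $2^m-1$ sets $T'$, which gives the first bound.

If $\phi$ is deterministic, the probability in (2) is zero. Then the state $s$ of the root $(T',i)$ has $T(s)=T'$, so these $2^m-1$ roots have distinct states. ∎

### A.3 Proof of the matching lower bound

**Restatement of Theorem 3.** For $H\ge8$ and $0<\varepsilon\le10^{-4}H$, some environment and positive SR require at least $10^{-5}AH^2/\varepsilon$ states.

**Proof.** Let $m=A-1$ and $\mathcal A=\{0,\dots,m\}$. Set
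$$n=\lfloor H/4\rfloor\ge H/8,\qquad G=\lceil n/\varepsilon\rceil,\qquad X=\Big\{\frac{k}{8G}:0\le k<G\Big\}.$$
Let $\bar x<1/8$ be the mean of $X$. Define
$$z_n=\gamma H,\qquad z_t=\gamma(\bar x+z_{t+1})\quad(0\le t<n).$$
Then $z_t\ge\gamma^{n+1}H\ge H-n-1\ge5H/8$, and so $z_{t+1}-z_t=z_{t+1}/H-\gamma\bar x\ge1/2$. Put $f=z_0-2\varepsilon$ and $\rho=f/H\in[1/2,1]$.

We also use the constants
$$\varepsilon'=\min\{\varepsilon,\tfrac14\},\qquad \beta=\frac{\varepsilon'}{8H^2},\qquad D=\Big\lceil\frac{12H^2}{\varepsilon'}\Big\rceil,\qquad \eta=2\beta H+\frac{3H}D\le\frac{\varepsilon'}{2H}.$$

*Step 1: The environment.* A *ladder* history has a rung $t\in\{0,\dots,n\}$, an offset $x\in X$ and a key $\kappa\in\{1,\dots,m\}$. The initial history, called the root, has rung $0$, offset $0$ and key $1$.

- Playing the key pays $x$ and leads to the next rung, where a new offset and key are drawn independently and uniformly and are observed. From rung $n$, the key leads to the *goal*.
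- On the ladder, action $0$ pays $\rho$, and each remaining non-key action pays $0$. These actions lead to the *floor*.
- On the floor, action $0$ pays $\rho$ and other actions pay $0$. In the goal, all actions pay $1$. Neither is ever left.

At a ladder history, climbing to the goal earns $x+z_t\ge f+2\varepsilon$, while any non-key action earns at most $f$. Hence
$$\text{an }\varepsilon\text{-optimal policy plays the key with probability at least }1/2\text{ at every ladder history.}\tag{3}$$

*Step 2: The weighting.* Call $(t,x)$ the *type* of a ladder history. Order the types lexicographically and give them ranks $0,D,2D,\dots$, starting with the root. Give the goal the next multiple of $D$, denoted by $R$. The *age* of a floor history is the number of steps since the floor was entered. For integers $0=k_0<k_1<\cdots$ chosen below, floor histories of age in $[k_j,k_{j+1})$ have rank $j<R$, and those of age at least $k_R$ have rank $R$. Each rank below $R$ contains finitely many histories.

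Set $k_1=1$ and $\mu_0=1$. For $j=0,\dots,R-1$ in turn, do the following:

- spread start mass $\mu_j$ uniformly over rank $j$, giving $\alpha_j$ to each history;
- set $\mu_{j+1}=\beta\alpha_j/(4H)$;
- choose $k_{j+2}>k_{j+1}$ with $\gamma^{k_{j+2}-k_{j+1}}\le\mu_{j+1}$.

Finally, spread $\mu_R$ over rank $R$ with full support. The total mass is at most $2$. Let $w$ be the SR, from this start measure, of the policy that always plays $0$. It is positive, and normalizing it does not affect any ratio below.

A history $h$ of rank $j<R$ has $w(h)\ge\alpha_j/H$. Consider the weight of all ranks above $j+1$. Starts above rank $j$ contribute at most $2\mu_{j+1}$. Starts of rank at most $j$ need at least $k_{j+2}-k_{j+1}$ steps to get there, so they also contribute at most $2\mu_{j+1}$. The total is at most $\beta w(h)$.

For any abstraction, *resampling* $h$ means drawing $s\sim\phi(\cdot|h)$ and then $g\sim B(\cdot|s)$. The quantity $w(h)\Pr(g|h)$ is symmetric in $g$ and $h$, so $\Pr(g|h)\le w(g)/w(h)$. Therefore, for every $h$,
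$$\Pr\big(\operatorname{rank}g>\operatorname{rank}h+1\mid h\big)\le\beta.\tag{4}$$

*Step 3: Rounding losses.* Let $\phi$ be $\varepsilon$-sufficient for $w$, with $N$ states. Let $\bar\pi$ be a deterministic optimal policy of its surrogate. Let $\operatorname{med}(s)$ be a median of the rank under $B(\cdot|s)$. Let $\tau(s)$ be the first type whose rank is at least $\operatorname{med}(s)-1$, if there is one. For $1\le t\le n$ and each key $\kappa$, define
$$X_{t,\kappa}=\{0\}\cup\{x:\ \tau(s)=(t,x)\text{ and }\bar\pi(s)=\kappa\text{ for some }s\},$$
$$\Delta_{t,\kappa}(x)=x-\max\{x'\in X_{t,\kappa}:x'\le x\},\qquad \ell_t=\tfrac14\,\mathbb E_{\kappa,x}\,\Delta_{t,\kappa}(x)\in[0,\bar x].$$

If $|X_{t,\kappa}|=k$, this set cuts $X$ into $k$ blocks, of sizes $G_1,\dots,G_k$. Thus
$$\mathbb E_x\Delta_{t,\kappa}(x)=\frac1{16G^2}\sum_iG_i(G_i-1)\ge\frac1{16}\Big(\frac1k-\frac1G\Big).$$
Each state contributes to at most one set, so $\sum_{t,\kappa}|X_{t,\kappa}|\le N+nm$. Using the Cauchy–Schwarz inequality, $\gamma^n\ge1/2$ and $n/G\le\varepsilon$, we obtain
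$$\Lambda:=\sum_{t=1}^n\gamma^t\ell_t\ge\frac1{128}\Big(\frac{n^2m}{N+nm}-\varepsilon\Big).\tag{5}$$

We will show that $\Lambda<3\varepsilon$. Then (5) gives $N+nm>n^2m/(385\varepsilon)$. Since $n/(385\varepsilon)\ge2$, it follows that
$$N>\frac{n^2m}{770\,\varepsilon}\ge10^{-5}\,\frac{AH^2}{\varepsilon},$$
as required. For the rest of the proof, suppose instead that $\Lambda\ge3\varepsilon$.

*Step 4: A comparison function.* Define
$$\tilde z_n=\gamma H,\qquad \tilde z_t=\gamma(\bar x-\ell_{t+1}+\tilde z_{t+1}).$$
As for $z_t$, we have $\tilde z_t\ge5H/8$ and $\tilde z_{t+1}-\tilde z_t\ge1/2$. Moreover, $\tilde z_0=z_0-\Lambda\le f-\varepsilon$.

Define $F$ as a function of rank. At the rank of type $(t,x)$, let $F=\max\{f,\,x+\tilde z_t\}$. At rank $R$, let $F=H$. Interpolate linearly in between. Then $F$ is nondecreasing, equals $f$ at rank $0$, and grows by at most $H/D$ per rank. We also view $F$ as a function of histories.

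Let $\widehat F(h)=\mathbb E[F(g)|h]$ under resampling. By (4),
$$\widehat F(h)\le F(h)+H/D+\beta H.\tag{6}$$
If $h$ has rung $t\ge1$, offset $x$ and key $\kappa$, and if $\tilde z_t\ge f$, we claim the stronger bound
$$\widehat F(h)\le x+\tilde z_t-\tfrac14\Delta_{t,\kappa}(x)+\eta.\tag{7}$$

By (4), the event $\operatorname{med}(s)>\operatorname{rank}h+1$ has probability at most $2\beta$. By (3) and the definition of a median, the event
$$\bar\pi(s)=\kappa\quad\text{and}\quad\operatorname{rank}g\le\operatorname{med}(s)\le\operatorname{rank}h+1$$
therefore has probability at least $1/4-\beta$. On this event, $\tau(s)$ either lies on a lower rung or equals $(t,x')$ with $x'\in X_{t,\kappa}$ and $x'\le x$. In both cases
$$F(g)\le F(\tau(s))+H/D\le F(h)-\Delta_{t,\kappa}(x)+H/D.$$
Outside this event, $F(g)\le F(h)+H/D$ except with probability $\beta$, and $F(g)\le H$ always. Taking expectations proves (7).

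*Step 5: $F$ bounds the surrogate's values.* Write $Q=Q_{\widehat F}$. We check that $Q(g,a)\le F(g)+\eta$ for every history $g$ and action $a$.

- If $g$ has rank $R$, then $Q(g,a)\le1+\gamma H=F(g)$.
- If $g$ is any other floor history, its successor has rank at most $\operatorname{rank}g+1$. By (6), $Q(g,a)\le\rho+\gamma F(g)+\eta\le F(g)+\eta$, since $F\ge\rho H$.
- If $g$ is on the ladder and $a$ is not the key, the successor has rank $0$. Hence $Q(g,a)\le f+\eta$.
- If $g$ has type $(n,x)$ and $a$ is the key, then $Q(g,a)\le x+\tilde z_n$.
- If $g$ has type $(t,x)$ with $t<n$, $a$ is the key, and $\tilde z_{t+1}\ge f$, then (7) gives $Q(g,a)\le x+\tilde z_t+\eta$.
- In the same situation with $\tilde z_{t+1}<f$, every successor has $F\le f+1/8$. By (6), $Q(g,a)\le1/4+\gamma f+\eta\le f-1/4+\eta$.

Let $v$ and $q$ be the surrogate's optimal value functions. By (1), one Bellman backup raises the function $s\mapsto\sum_gB(g|s)F(g)$ by at most $\eta$. Iterating gives $v(s)\le\sum_gB(g|s)F(g)+\eta H$, and hence
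$$q(s,a)\le\sum_gB(g|s)\,Q(g,a)+\gamma\eta H.\tag{8}$$

*Step 6: The surrogate cashes out at the root.* Let $g$ have rank at most $1$, so that $g$ is the root or a floor history, and let $a\ne0$. We claim that $Q(g,a)\le f-\varepsilon'+\eta$. For the key at the root, this follows from the last two cases of Step 5 and $\tilde z_0\le f-\varepsilon$. In every other case, the reward is $0$ and the successor has rank at most $2$, so (6) gives $Q(g,a)\le\gamma f+\eta=f-\rho+\eta$.

Let $\sigma(s)=B(\operatorname{rank}>1\mid s)$. Since $Q\le H$, inequality (8) gives, for $a\neq0$,
$$q(s,a)\le f-\varepsilon'+H\sigma(s)+\eta H\le f-\varepsilon'/2+H\sigma(s).$$
Action $0$ pays at least $\rho$ at every history, so $v(s)\ge f$. Thus $\bar\pi(s)\ne0$ requires $\sigma(s)\ge\varepsilon'/(2H)$.

When $s$ is drawn from $\phi(\cdot|\text{root})$, inequality (4) gives $\mathbb E\,\sigma(s)\le\beta$. By Markov's inequality, the lift plays the key at the root with probability at most $2\beta H/\varepsilon'=1/(4H)<1/2$. This contradicts (3), so $\Lambda<3\varepsilon$. ∎

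### A.4 Proof of the on-policy bound

**Restatement of Theorem 4.** Let $\phi$ be $\delta$-uniform, and let $d_0$ cover every abstract state. Some policy is optimal in the surrogate weighted by its own SR, and every such policy loses at most $\delta H$ from $d_0$.

**Proof.** *Existence.* The SR $d^\pi$ is $\ell_1$-continuous in $\bar\pi$, because each finite-time distribution is continuous and the discounted tail is uniformly small. Every abstract state has weight at least $(1-\gamma)d_0(\phi^{-1}(s))>0$. Hence $M(\phi,d^\pi)$ and its optimal Q-function are continuous in $\bar\pi$. The correspondence that maps $\bar\pi$ to the optimal policies of $M(\phi,d^\pi)$ has a closed graph and nonempty convex values. It therefore has a fixed point.

*The surrogate predicts the return exactly.* Let $\bar\pi$ be any fixed point. Let $v$ and $q$ be the optimal value functions of its surrogate, and put $u=v\circ\phi$. By Lemma 1 and (1),
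$$J(\pi,d_0)-\mathbb E_{d_0}u=H\sum_sd^\pi(\phi^{-1}(s))\Big(\sum_a\bar\pi(a|s)\,q(s,a)-v(s)\Big)=0.$$

*The surrogate's value is nearly optimal.* Let $c(s)=\inf\{V^\star(h):\phi(h)=s\}$, and let $a_s$ be the optimal action shared by the histories in $s$. Since $c\circ\phi\ge V^\star-\delta$, each $h$ with $\phi(h)=s$ satisfies
$$Q_{c\circ\phi}(h,a_s)\ge V^\star(h)-\gamma\delta\ge c(s)-\gamma\delta.$$
By (1), one surrogate backup lowers $c$ by at most $\gamma\delta$. Iterating gives $v\ge c-\gamma\delta H$. Hence $u\ge V^\star-\delta-\gamma\delta H=V^\star-\delta H$, and
$$J(\pi,d_0)=\mathbb E_{d_0}u\ge J(\pi^\star,d_0)-\delta H.\qquad∎$$

## References

Abel, D., Hershkowitz, D. E., and Littman, M. L. (2016). Near optimal behavior via approximate state abstraction. *ICML*.

Bertsekas, D. P., and Castañon, D. A. (1989). Adaptive aggregation methods for infinite horizon dynamic programming. *IEEE Transactions on Automatic Control*, 34(6).

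Dayan, P. (1993). Improving generalization for temporal difference learning: The successor representation. *Neural Computation*, 5(4).

de Farias, D. P., and Van Roy, B. (2000). On the existence of fixed points for approximate value iteration and temporal-difference learning. *Journal of Optimization Theory and Applications*, 105(3).

Fan, K. (1952). Fixed-point and minimax theorems in locally convex topological linear spaces. *Proceedings of the National Academy of Sciences*, 38(2).

Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society*, 3(1).

Hutter, M. (2014). Extreme state aggregation beyond MDPs. *ALT*. arXiv:1407.3341.

Hutter, M. (2016). Extreme state aggregation beyond Markov decision processes. *Theoretical Computer Science*, 650.

Kakade, S. M., and Foster, D. P. (2008). Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences*, 74(1).

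Li, L., Walsh, T. J., and Littman, M. L. (2006). Towards a unified theory of state abstraction for MDPs. *ISAIM*.

Li, S., Cire, A. A., Diamant, A., and Sarhangian, V. (2026). Dual-based weight selection for approximate linear programming. arXiv:2608.24629.

Majeed, S. J. (2021). *Abstractions of General Reinforcement Learning*. PhD thesis, Australian National University. arXiv:2112.13404.

Majeed, S. J., and Hutter, M. (2021a). Exact reduction of huge action spaces in general reinforcement learning. *AAAI*. arXiv:2012.10200.

Majeed, S. J., and Hutter, M. (2021b). Reducing planning complexity of general reinforcement learning with non-Markovian abstractions. arXiv:2112.13386.

Mustakim, N., and Lehnert, L. (2026). Smaller abstract state spaces enable cross-scale generalization in reinforcement learning. arXiv:2605.20272.

Singh, S. P., Jaakkola, T., and Jordan, M. I. (1995). Reinforcement learning with soft state aggregation. *Advances in Neural Information Processing Systems 7*.

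Van Roy, B. (2006). Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 31(2).

Williams, R. J., and Baird, L. C. (1993). Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University.

Xie, T., and Jiang, N. (2020). Q* approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*.
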